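# SGD with Adaptive Preconditioning beyond Matrix Smoothness: Optimality in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated AdaGrad-type methods have been analyzed with smoothness and noise measured in weighted Euclidean norms that match the preconditioner. We ask how they behave when these two norms are arbitrary and unknown. First, we prove one convergence bound for every pair of norms, every Hölder exponent, and heavy-tailed noise. Second, we show that AdaGrad-Norm, AdaGrad, and DASGO with momentum compete with methods that know both norms. Their noise term is minimax optimal up to an absolute constant for every norm. Their smoothness term matches every attainable polynomial rate slower than Nesterov's. The same holds for One-sided Shampoo and rotation-invariant norms, and for wide matrices we determine the stochastic minimax error up to absolute constants. Third, we show that some restriction on the rate is necessary for any method: even under matrix smoothness, the minimax error can be polynomially larger than the sum of the noise-free and purely statistical errors.

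## 1 Introduction

Adaptive preconditioning lets an optimizer exploit the geometry of a problem without being told that geometry. This paper measures how far that ability extends. We study the problem

$$f^*=\min_{X\in\mathcal Q}f(X),\qquad \mathcal Q=\{X\in\mathcal X:\|X\|_{\rm op}\le R\},\tag{1}$$

where $\mathcal X$ is a space of block-diagonal matrices and $f:\mathcal X\to\mathbb R$ is convex and accessed through stochastic gradients. Depending on the blocks, $\mathcal Q$ is a Euclidean ball, a cube, a product of Euclidean balls, or a spectral-norm ball.

### 1.1 Baseline Result: Acceleration under Matrix Smoothness

Kovalev (2025) gave a common analysis of AdaGrad-Norm, AdaGrad, DASGO, and ASGO/One-sided Shampoo. In it, smoothness and noise are described by positive definite matrices $L$ and $\Sigma$ with the same structure as the preconditioner. With Nesterov momentum and a commutation assumption, the error after $K$ steps is

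$$\tilde{\mathcal O}\left(\frac{\operatorname{tr}(L)R^{1+\nu}}{K^{(1+3\nu)/2}}+\frac{\operatorname{tr}(\Sigma)R}{\sqrt K}\right),\tag{2}$$

where $\nu$ is the Hölder exponent. Xie et al. (2025) accelerated One-sided Shampoo without commutation. Kovalev (2026) removed the logarithms and the projection step.

### 1.2 Smoothness and Noise in Arbitrary Norms

Kovalev (2025) also observed that matrix smoothness implies smoothness in the norm defining $\mathcal Q$, which is the assumption behind Muon and Scion. The converse can cost a factor of the dimension. For example, log-sum-exp on $\mathbb R^d$ is $1$-smooth in $\ell_\infty$, but every valid diagonal $L$ has trace at least $d/4$. These two notions are only special cases: $f$ may be smooth in any norm, and the noise may be small in another.

> **Q1.** *If smoothness and noise are measured in two arbitrary unknown norms, how much does an accelerated AdaGrad-type method lose against the best method designed for those norms?*

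### 1.3 The Two-Term Form of the Rate

The bound (2) is a smoothness term plus a noise term. Without noise, some geometries allow rates faster than Nesterov's, through cutting planes or the methods of Bullins et al. (2026) and Martínez-Rubio et al. (2026). One might hope to substitute any such rate for the first term.

> **Q2.** *Is the best attainable error always comparable to the best noise-free error plus the best statistical error?*

### 1.4 Contributions and Related Work

**(i)** In Section 3 we extend (2) to all pairs of norms and to noise with a finite $p$-th moment. The traces are replaced by constants that test only $K$ gradients at a time. The method needs only $R$.

**(ii)** In Section 4 we answer Q1. The noise term is optimal up to an absolute constant. The smoothness term loses only a constant against any polynomial rate slower than Nesterov's. For wide matrices and invariant norms, the whole bound is optimal.

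**(iii)** In Section 5 we answer Q2 negatively, already under the assumptions behind (2).

**Optimality of AdaGrad.** Levy and Duchi (2019) proved optimality of diagonally preconditioned methods for non-smooth stochastic problems in quadratically convex geometries. Foster et al. (2017) noted that AdaGrad's regret matches the empirical Rademacher complexity, a fact that also underlies our argument. Liu (2025) showed that classical online methods tolerate heavy tails. Our results concern accelerated rates with two unrelated norms.

**Unknown geometry.** Xie et al. (2025) associate matrix smoothness with adaptive methods and non-Euclidean smoothness with steepest descent. For convex problems, we show that one adaptive method covers both and interpolates between them. Frank–Wolfe is also independent of the norm (Jaggi, 2013), but its general guarantee for smooth functions is $\mathcal O(1/K)$.

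**Lower bounds.** We use the resisting oracle of Guzmán and Nemirovski (2015), the connection between oracle complexity and shattering (Srebro and Sridharan, 2012), and an entropy theorem of Rudelson and Vershynin (2006). Marsden et al. (2025) combined the cutting-plane and statistical complexities additively for isotropic noise. Section 5 shows that this is impossible under a variance bound alone.

## 2 Preliminaries

**Notation.** We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $\|X\|_B^2=\operatorname{tr}(X^\top BX)$. The operator, trace, and Schatten norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm tr}$, and $\|\cdot\|_{S_r}$. The pseudoinverse of $B$ is $B^+$. The letter $C$ denotes absolute constants, and $\asymp$ is equality up to such constants.

### 2.1 Preconditioning Framework

Let $\mathcal X$ consist of block-diagonal matrices with $s$ blocks of size $m\times n$. Preconditioners act by left multiplication. Up to rescaling by $\sqrt n$, this contains all four cases in Table 1 of Kovalev (2025).

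| Algorithm | $(s,m,n)$ | Set $\mathcal Q$ |
|---|---|---|
| AdaGrad-Norm | $(1,1,d)$ | Euclidean ball |
| AdaGrad | $(d,1,1)$ | cube |
| DASGO | $(s,1,n)$ | product of Euclidean balls |
| ASGO/One-sided Shampoo | $(1,m,n)$ | spectral-norm ball |

For $V_1,\dots,V_K\in\mathcal X$, define

$$\rho(V_1,\dots,V_K)=\operatorname{tr}\Big(\sum_kV_kV_k^\top\Big)^{1/2}=\big\|[V_1\ \cdots\ V_K]\big\|_{\rm tr}.$$

This is a norm on $K$-tuples. The next definition is needed only for lower bounds.

**Definition 1.** A norm on $\mathcal X$ is *invariant* if $\|XO\|=\|X\|$ for every block-diagonal orthogonal $O$ with $n\times n$ blocks. It is *admissible* if $m=1$, or if $m\le n$ and it is invariant.

Thus every norm is admissible for AdaGrad-Norm, AdaGrad, and DASGO.

### 2.2 Assumptions on the Objective Function

Fix two arbitrary norms $\|\cdot\|$ and $\|\cdot\|_\diamond$ on $\mathcal X$, and let $\|\cdot\|_*$ be the dual of the first. The smoothness constant and the noise level are absorbed into these norms.

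**Assumption 1.** For some $\nu\in[0,1]$, all $X,H\in\mathcal X$, and all $\nabla f(X)\in\partial f(X)$,

$$0\le f(X+H)-f(X)-\langle\nabla f(X),H\rangle\le\tfrac1{1+\nu}\|H\|^{1+\nu}.$$

**Assumption 2.** A query at $X$ returns $\nabla f(X)+N(X;\xi)$ with a fresh sample $\xi$, where $\mathbb EN=0$ and $\mathbb E\|N\|_\diamond^p\le1$ for some $p\in(1,2]$.

Our rates are expressed through

$$\tau_K=\max\Big\{\tfrac1K\rho(V_1,\dots,V_K):\max_k\|V_k\|_*\le1\Big\},$$

$$\sigma_K=\max\Big\{\tfrac1K\rho(V_1,\dots,V_K):\tfrac1K\sum_k\|V_k\|_\diamond^p\le1\Big\}.$$

**Lemma 1.** All $V_1,\dots,V_K\in\mathcal X$ satisfy $\rho(V_1,\dots,V_K)\le2\tau_K\big(K\sum_k\|V_k\|_*^2\big)^{1/2}$. Moreover, $\|X\|\le\sqrt K\tau_K\|X\|_{\rm op}$ for all $X\in\mathcal X$.

For the cube, Lemma 1 identifies $\sqrt K\tau_K$, up to a factor of two, with a 2-summing norm computed on $K$ vectors (Tomczak-Jaegermann, 1979). We also need a standard bound on gradient differences.

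**Lemma 2.** Let $\theta=\nu/(1+\nu)$, with the convention $0^0=1$. Under Assumption 1,

$$\|\nabla f(X)-\nabla f(Y)\|_*\le2\big(f(X)-f(Y)-\langle\nabla f(Y),X-Y\rangle\big)^\theta.$$

## 3 Accelerated Adaptive SGD in Arbitrary Norms

### 3.1 General Algorithm and its Convergence

Algorithm 1 is assembled from known parts: optimism with iterate averaging (Cutkosky, 2019; Joulani et al., 2020) and accumulation of gradient differences (Kavis et al., 2019; Kovalev, 2026).

> **Algorithm 1: Accelerated adaptive SGD with preconditioning**
>
> Set $\bar X_0=0$, $B_0=0$, $F_0\equiv0$, and query $G_0$ at $\bar X_0$. For $k=1,\dots,K$:
>
> 1. Choose $X_k\in\arg\min_{X\in\mathcal Q}\ F_{k-1}(X)+k\langle G_{k-1},X\rangle$.
> 2. Set $\bar X_k=\frac{k-1}{k+1}\bar X_{k-1}+\frac2{k+1}X_k$ and query $G_k$ at $\bar X_k$.
> 3. Set $V_k=k(G_k-G_{k-1})$ and $B_k=(B_{k-1}^2+V_kV_k^\top)^{1/2}$.
> 4. Set $F_k(X)=F_{k-1}(X)+k\langle G_k,X-X_k\rangle+\frac1{2R}\|X-X_k\|_{B_k-B_{k-1}}^2$.
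>
> Output $\bar X_K$.

The output does not depend on $G_K$, so it costs $K$ queries. For $m=1$, step 1 is blockwise clipping and an iteration takes linear time. Put

$$\beta_k=f(\bar X_{k-1})-f(\bar X_k)-\langle\nabla f(\bar X_k),\bar X_{k-1}-\bar X_k\rangle,\qquad\beta=\sum_{k=1}^Kk^2\beta_k.$$

The first estimate involves neither norm. Kovalev (2026, Lemmas 5 and 6) proves one of the same shape for a projection-free method.

**Lemma 3.** Under Assumptions 1 and 2,

$$\tfrac12K^2\,\mathbb E[f(\bar X_K)-f^*]\le\mathbb E\big[3R\operatorname{tr}B_K-\tfrac14\beta+\tfrac14\beta_1\big].$$

The norms enter only through the size of the preconditioner.

**Lemma 4.** Under Assumptions 1 and 2,

$$\mathbb E\operatorname{tr}B_K\le4\tau_KK^{2-3\theta}\,\mathbb E\beta^\theta+2K^2\sigma_K.$$

Combining the two lemmas gives the convergence result.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 satisfies

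$$\mathbb E[f(\bar X_K)-f^*]\le1200\,\frac{(R\tau_K)^{1+\nu}}{K^\nu}+12R\sigma_K.$$

### 3.2 Special Cases

**Lemma 5.** Let $P$ be block-diagonal and positive definite, let $r\in[2,\infty]$, and let $1/r+1/r'=1$.

- If $\|H\|=\|PH\|_{S_r}$, then $\tau_K\le\|P\|_{S_r}K^{-1/r}$.
- If $\|N\|_\diamond=\|P^{-1}N\|_{S_{r'}}$, then $\sigma_K\le\|P\|_{S_r}K^{-\min\{1/r,\,1-1/p\}}$.

**Matrix smoothness.** The assumptions of Kovalev (2025) correspond to

$$\|H\|^{1+\nu}=(\operatorname{tr}L)^{\frac{1-\nu}2}\|H\|_L^{1+\nu},\qquad\|N\|_\diamond^2=\|N\|_{\Sigma^{-1}}^2/\operatorname{tr}\Sigma,\qquad p=2.\tag{3}$$

Lemma 5 with $r=2$ recovers (2) without logarithms.

**Non-Euclidean smoothness.** For $r=\infty$, the smoothness term is $\mathcal O(K^{-\nu})$ with no dependence on the dimension. For log-sum-exp, the same run therefore guarantees both $\mathcal O(R^2/K)$ and $\mathcal O(dR^2/K^2)$.

**Intermediate norms.** For general $r$, the smoothness term is $\mathcal O\big((R\|P\|_{S_r})^{1+\nu}K^{-\nu-(1+\nu)/r}\big)$. The noise may have its own weight and exponents. The algorithm knows none of them.

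## 4 Optimality in Arbitrary Norms

A *method* is a deterministic rule that makes $K$ adaptive queries in $\mathcal X$ and returns a point of $\mathcal Q$. It may depend on both norms, $\nu$, and $p$. We consider three minimax expected errors:

- $\mathcal E_K$, over all instances satisfying Assumptions 1 and 2;
- $\mathcal E_K^{\det}$, over those with no noise;
- $\mathcal E_K^{\rm lin}$, over those with linear $f$.

Clearly $\mathcal E_K\ge\max\{\mathcal E_K^{\det},\mathcal E_K^{\rm lin}\}$.

### 4.1 The Noise Term

We start with a Khintchine-type inequality, related to the little Grothendieck inequality over the orthogonal group (Bandeira et al., 2016). Let $O_1,O_2,\dots$ be independent uniform signs if $m=1$. Otherwise, let them be independent Haar-distributed block-diagonal orthogonal matrices. Right multiplication by $O_k$ preserves every admissible norm and its dual.

**Lemma 6.** If $m\le n$, then

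$$\tfrac1{\sqrt3}\rho(V_1,\dots,V_K)\le\mathbb E\Big\|\sum_kV_kO_k\Big\|_{\rm tr}\le\rho(V_1,\dots,V_K).$$

**Theorem 2.** For every admissible noise norm and every $K\ge1$,

$$\tfrac1{24}R\sigma_K\le\mathcal E_K^{\rm lin}\le12R\sigma_K.$$

The lower bound also holds for randomized methods.

### 4.2 The Smoothness Term

Let $\gamma_j$ be the largest $t\ge0$ for which there are $V_1,\dots,V_j$ with $\|V_i\|_*\le1$ and the following property: for every sign vector $\varepsilon$, some $X$ with $\|X\|_{\rm op}\le1$ satisfies $\varepsilon_i\langle V_i,X\rangle\ge t$ for all $i$.

Guzmán and Nemirovski (2015, Proposition 2) turn such a system into a lower bound that depends on a smoothing kernel for the norm. We need a constant independent of the norm, which we obtain from a nested soft maximum.

**Lemma 7.** For every norm and every $j\ge1$, we have $(R\gamma_j)^{1+\nu}\le24\,j^\nu\,\mathcal E^{\det}_{\max\{1,j-1\}}$.

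It remains to compare these margins with $\tau_K$.

**Lemma 8.** If $\|\cdot\|$ is admissible, then $\tau_K\le CK^{-1/2}\sum_{j\le K}\gamma_j/\sqrt j$. If it is invariant and $n\ge m(K+1)$, then $\tau_K\le2\gamma_{K+1}$.

We can now answer Q1. Let $\mathrm{Err}_K$ be the worst-case expected error of Algorithm 1.

**Theorem 3.** Let both norms be admissible.

**(i)** If $\|\cdot\|$ is invariant and $n\ge m(K+1)$, then

$$\mathrm{Err}_K\asymp\mathcal E_K\asymp\mathcal E_K^{\det}+\mathcal E_K^{\rm lin}\asymp\frac{(R\tau_K)^{1+\nu}}{K^\nu}+R\sigma_K.$$

**(ii)** In any dimension, let $0\le a<(1+3\nu)/2$ and $\kappa=\frac12-\frac{a-\nu}{1+\nu}$. If $\mathcal E_k^{\det}\le\Gamma k^{-a}$ for $1\le k\le K$, then

$$\mathrm{Err}_K\le C\kappa^{-2}\,\Gamma K^{-a}+288\,\mathcal E_K^{\rm lin}.$$

For $a=(1+3\nu)/2$, this holds with $1+\ln K$ in place of $1/\kappa$.

For example, suppose some method designed for a particular norm minimizes smooth functions over the cube at the rate $K^{-a}$ with $a<2$. Then AdaGrad with momentum attains that rate without knowing the norm. Under noise in any other norm, it adds only a constant multiple of the unavoidable statistical error.

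## 5 Smoothness and Noise Do Not Always Add

Theorem 3 stops at Nesterov's exponent. The next result shows that no method can extend it to all exponents.

**Theorem 4.** Let $m=n=1$, $R=1$, and $\nu=0$. For infinitely many $K$, there are a dimension and norms of the form (3) such that

$$\mathcal E_K\ge\tfrac18,\qquad\text{while}\qquad\mathcal E_K^{\det}+\mathcal E_K^{\rm lin}=\tilde{\mathcal O}(K^{-1/18}).$$

The lower bound also holds for randomized methods. Moreover, for each fixed $a>3/2$, these norms satisfy $\max_{1\le k\le K}(k/K)^a\mathcal E_k^{\det}\to0$.

The construction hides a chain of linear pieces, as in Nemirovski (1994), inside a narrow valley. Following the chain requires learning the valley in many independent directions. Exact gradients reveal a whole defining equation of the valley at once. Our noise usually erases that equation, so most queries reveal only an index.

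The hard functions have a global minimizer in $\mathcal Q$, and the proof allows arbitrary outputs. After rescaling the noiseless coordinates, they give unconstrained Euclidean problems in dimension $\Theta(d)$ that require $\tilde\Omega(d^{9/8})$ queries although $\sigma^2R^2/\epsilon^2=\mathcal O(d)$. Here $\sigma^2$ is the variance, $R$ is the Euclidean radius, and $\epsilon$ is the accuracy. Hence the complexity $\tilde{\mathcal O}(d+\sigma^2R^2/\epsilon^2)$ is unattainable under bounded variance.

We do not determine the exact exponent at which additivity fails. For $\nu=0$, it holds for $a<1/2$ and fails for $a>3/2$.

# Appendix

## A Proofs for Section 2

### A.1 Proof of Lemma 1

Let $t^2=\frac1K\sum_k\|V_k\|_*^2$, which we may assume positive. Replace each nonzero $V_k$ by $r_k=\lceil\|V_k\|_*^2/t^2\rceil$ copies of $V_k/\sqrt{r_k}$. This preserves $\rho$ and produces at most $2K$ matrices of dual norm at most $t$. Splitting them into two groups of at most $K$ gives $\rho\le2K\tau_Kt$.

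If $\|V\|_*\le1$, taking $K$ copies of $V$ gives $\sqrt K\|V\|_{\rm tr}\le K\tau_K$. Hence $\langle V,X\rangle\le\sqrt K\tau_K\|X\|_{\rm op}$. ∎

### A.2 Proof of Lemma 2

Let $b$ be the expression in parentheses. Bounding $f(X+H)$ from below at $Y$ and from above at $X$ gives

$$0\le b+\langle\nabla f(X)-\nabla f(Y),H\rangle+\|H\|^{1+\nu}.$$

Therefore $t\|\nabla f(X)-\nabla f(Y)\|_*\le b+t^{1+\nu}$ for all $t>0$. Take $t=b^{1/(1+\nu)}$, or let $t\to0$ if $b=0$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Operator monotonicity of the square root gives $B_k\succeq B_{k-1}$. For $X\in\mathcal Q$,

$$
\begin{aligned}
F_k(X)&\overset{(a)}\ge F_{k-1}(X_k)+\langle V_k,X-X_k\rangle+\tfrac1{2R}\|X-X_k\|_{B_k}^2\\
&\overset{(b)}\ge\min_{\mathcal Q}F_{k-1}-\tfrac R2\operatorname{tr}\big(B_k^+(B_k^2-B_{k-1}^2)\big)\\
&\overset{(c)}\ge\min_{\mathcal Q}F_{k-1}-R\operatorname{tr}(B_k-B_{k-1}),
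\end{aligned}
$$

where (a) uses the optimality of $X_k$ for a quadratic with Hessian $B_{k-1}/R$; (b) completes the square, since the columns of $V_k$ lie in the range of $B_k$; (c) follows by expanding $\operatorname{tr}\big(B_k^+(B_k-B_{k-1})^2\big)\ge0$.

Thus $F_K(X^*)\ge-R\operatorname{tr}B_K$ at a solution $X^*$. Since $\|X^*-X_k\|_{\rm op}\le2R$, the quadratic terms of $F_K(X^*)$ sum to at most $2R\operatorname{tr}B_K$. Consequently,

$$\sum_kk\langle G_k,X_k-X^*\rangle\le3R\operatorname{tr}B_K.\tag{4}$$

Let $w_k=k(k+1)/2$. Step 2 gives $k(\bar X_k-X_k)=w_{k-1}(\bar X_{k-1}-\bar X_k)$. By convexity,

$$k(f(\bar X_k)-f^*)\le k\langle\nabla f(\bar X_k),X_k-X^*\rangle+w_{k-1}\big(f(\bar X_{k-1})-f(\bar X_k)-\beta_k\big).$$

Summing over $k$ yields

$$w_K(f(\bar X_K)-f^*)\le\sum_kk\langle\nabla f(\bar X_k),X_k-X^*\rangle-\sum_kw_{k-1}\beta_k.$$

The points $X_k$ and $\bar X_k$ are determined before $G_k$ is drawn, so (4) bounds the first sum in expectation. Finally, $w_{k-1}\ge k^2/4$ for $k\ge2$. ∎

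### B.2 Proof of Lemma 4

Let $\Delta_k=\nabla f(\bar X_k)-\nabla f(\bar X_{k-1})$, and let $N_k$ be the noise in $G_k$. By the triangle inequality,

$$\operatorname{tr}B_K\le\rho\big((k\Delta_k)_k\big)+\rho\big((kN_k)_k\big)+\rho\big((kN_{k-1})_k\big).$$

For the first term,

$$\rho\big((k\Delta_k)_k\big)\overset{(a)}\le4\tau_K\Big(K\sum_kk^2\beta_k^{2\theta}\Big)^{1/2}\overset{(b)}\le4\tau_KK^{2-3\theta}\beta^\theta,$$

where (a) uses Lemmas 1 and 2; (b) uses Hölder's inequality, $2\theta\le1$, and $\sum_kk^2\le K^3$.

By homogeneity, the second term is at most $K^2\sigma_K\big(\frac1K\sum_k\|N_k\|_\diamond^p\big)^{1/p}$. Its expectation is at most $K^2\sigma_K$ by Jensen's inequality. The third term is treated in the same way. ∎

### B.3 Proof of Theorem 1

For $c\ge0$, we have $c\beta^\theta\le\beta/4+4^\nu c^{1+\nu}$, because $c\beta^\theta>\beta/4$ forces $\beta\le(4c)^{1+\nu}$. Apply this with $c=12R\tau_KK^{2-3\theta}$ and note that $(2-3\theta)(1+\nu)=2-\nu$. Also, Lemma 1 gives

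$$\beta_1\le\|X_1\|^{1+\nu}\le(R\tau_K)^{1+\nu}K^{2-\nu}.$$

Lemmas 3 and 4 now imply

$$\tfrac12K^2\,\mathbb E[f(\bar X_K)-f^*]\le577(R\tau_K)^{1+\nu}K^{2-\nu}+6K^2R\sigma_K.\qquad∎$$

### B.4 Proof of Lemma 5

We have

$$\rho(V_1,\dots,V_K)\overset{(a)}\le\|P\|_{S_r}\big\|P^{-1}[V_1\cdots V_K]\big\|_{S_{r'}}\overset{(b)}\le\|P\|_{S_r}\Big(\sum_k\|P^{-1}V_k\|_{S_{r'}}^{r'}\Big)^{1/r'},$$

where (a) is Hölder's inequality for Schatten norms; (b) is the subadditivity of $S\mapsto\operatorname{tr}S^{r'/2}$ on positive semidefinite matrices, valid for $r'\le2$. Compare the $\ell_{r'}$ norm on $\mathbb R^K$ with the $\ell_\infty$ norm for the first claim and with the $\ell_p$ norm for the second. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 6

All three quantities add over blocks, so consider one block. The upper bound follows from the concavity of $S\mapsto\operatorname{tr}S^{1/2}$.

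For the lower bound, we may assume by continuity that $B=(\sum_kV_kV_k^\top)^{1/2}$ is invertible. Put

$$W_k=B^{-1}V_k,\qquad Z=\sum_kW_kO_k,\qquad T_{kl}=W_kO_kO_l^\top W_l^\top.$$

Then $ZZ^\top=I+\sum_{k<l}(T_{kl}+T_{kl}^\top)$. By sign symmetry, these summands have mean zero, as do products of two distinct summands. Since $(T+T^\top)^2\preceq2TT^\top+2T^\top T$,

$$\mathbb E(ZZ^\top)^2\preceq I+2\sum_{k\ne l}\mathbb E\,T_{kl}T_{kl}^\top\preceq3I.$$

For $m=1$, the last step is the Cauchy–Schwarz inequality. Otherwise it follows from $\mathbb E\,T_{kl}T_{kl}^\top=\frac1n\|W_l\|_{S_2}^2W_kW_k^\top$ and $\sum_l\|W_l\|_{S_2}^2=m\le n$.

For $t\ge0$, we have $\sqrt t\ge\frac{\sqrt3}2t-\frac1{6\sqrt3}t^2$. Hence $\mathbb E(ZZ^\top)^{1/2}\succeq I/\sqrt3$. The claim follows from $\|BZ\|_{\rm tr}\ge\operatorname{tr}\big(B(ZZ^\top)^{1/2}\big)$. ∎

### C.2 Proof of Theorem 2

Linear functions satisfy Assumption 1 for arbitrarily small multiples of a norm. Theorem 1 therefore gives the upper bound.

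Let $V_1,\dots,V_K$ attain $\sigma_K$, and put $\rho_0=K\sigma_K$. Repeat each matrix 12 times and multiply the $i$-th resulting matrix by $O_i$. This gives $U_1,\dots,U_{12K}$, with average $\bar U$. Let $f(X)=\frac12\langle\bar U,X\rangle$, and let the oracle return $U_i/2$ for a uniform index $i$. Assumption 2 holds by Minkowski's inequality.

Let $\mathcal I$ be the set of indices drawn. Given $\mathcal I$, the remaining $U_i$ have mean zero and are independent of the output. The expected error is therefore at least

$$\frac R{24K}\Big(\mathbb E\Big\|\sum_iU_i\Big\|_{\rm tr}-\mathbb E\Big\|\sum_{i\in\mathcal I}U_i\Big\|_{\rm tr}\Big).$$

By Lemma 6, the first expectation is at least $\sqrt{12}\,\rho_0/\sqrt3=2\rho_0$. The second is at most $\rho_0$, by concavity of the trace square root and $\mathbb P(i\in\mathcal I)\le1/12$. ∎

### C.3 Proof of Lemma 7

**The soft maximum.** Let $j\ge2$ and $\gamma_j>0$. Define $h(t)=0$ for $t\le0$ and $h(t)=t-1+e^{-t}$ for $t>0$. On $\mathbb R^j$, put

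$$\Phi_j(y)=y_j,\qquad\Phi_k(y)=y_k+h\big(\Phi_{k+1}(y)-y_k\big)\quad(k<j).$$

By induction, these functions are convex and differentiable, with gradients in the probability simplex. Since $t-1\le h(t)\le\max\{t,0\}$,

$$\Phi_k(y)\le\max_{i\ge k}y_i,\qquad\Phi_1(y)\ge y_j-j.\tag{5}$$

Differentiate along a line with direction $u$, where $\|u\|_\infty\le1$. The first derivatives are Lipschitz, and $1-h'(t)=e^{-\max\{t,0\}}$. Almost everywhere,

$$\Phi_k''\le h'\,\Phi_{k+1}''+(1-h')(\Phi_{k+1}'-u_k)^2,$$

so $\Phi_k''\le4$ by induction. For an arbitrary displacement $u$, the linearization error of $\Phi_1$ is thus at most $\min\{2\|u\|_\infty^2,2\|u\|_\infty\}\le2\|u\|_\infty^{1+\nu}$.

**The resisting oracle.** Let $V_1,\dots,V_j$ attain $\gamma_j$, and put $\mu=R\gamma_j/(2j)$. For any signed permutation $W_1,\dots,W_j$ of these matrices, the function

$$f(X)=\tfrac14\mu^{1+\nu}\,\Phi_1\big(\langle W_1,X\rangle/\mu,\dots,\langle W_j,X\rangle/\mu\big)$$

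satisfies Assumption 1. Consider a method with $j-1$ queries, and regard its output as query $j$. At query $k$, choose $W_k$ among the unused $\pm V_i$ to maximize the inner product with the query. At that point $\Phi_{k+1}\le y_k$ by (5), so $h$ and $h'$ vanish at level $k$. The gradient then depends only on $W_1,\dots,W_k$, so all answers are consistent with the final function.

At the output, $y_j\ge0$ and hence $\Phi_1\ge-j$. By the definition of $\gamma_j$, some point of $\mathcal Q$ has $\Phi_1\le-2j$. The error is at least

$$\tfrac14j\mu^{1+\nu}\ge\frac{(R\gamma_j)^{1+\nu}}{16j^\nu}.$$

**The case $j=1$.** The map $t(X)=\langle V_1,X\rangle/(R\gamma_1)$ sends $\mathcal Q$ onto $[-1,1]$. Changing its sign if necessary, assume $t\ge0$ at the only query. Let $\psi(u)=\frac32u^2$ for $|u|\le\frac13$ and $\psi(u)=|u|-\frac16$ otherwise. The two functions $\frac14(R\gamma_1)^{1+\nu}\psi(t(X)-c)$ with $c\in\{-1,-\frac13\}$ satisfy Assumption 1 and give the same answer. Any output has error at least $(R\gamma_1)^{1+\nu}/24$ for one of them. ∎

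### C.4 Proof of Lemma 8

**Admissible norms.** Let $\mathcal F$ be a bounded class of functions on $\{1,\dots,K\}$. A subset is $t$-shattered if there are levels $c_k$ such that every pattern of the inequalities $\phi(k)\le c_k$ and $\phi(k)\ge c_k+t$ on it is realized by some $\phi\in\mathcal F$. Let $v(t)$ be the largest size of such a subset. Dudley's entropy bound and Theorem 1.2 of Rudelson and Vershynin (2006) give, for independent uniform signs $\varepsilon_k$,

$$\mathbb E\sup_{\phi\in\mathcal F}\sum_k\varepsilon_k\phi(k)\le C\sqrt K\int_0^\infty\sqrt{v(t)}\,dt.$$

Let $V_1,\dots,V_K$ attain $\tau_K$. For fixed $O_k$, apply this to the functions $k\mapsto\langle V_kO_k,X\rangle$ with $\|X\|_{\rm op}\le1$. If $v(t)\ge j$, half-differences of the points realizing opposite patterns show that $\gamma_j\ge t/2$. The integral is therefore at most

$$\sum_{j\le K}2\gamma_j\big(\sqrt j-\sqrt{j-1}\big)\le2\sum_{j\le K}\gamma_j/\sqrt j.$$

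After averaging over the $O_k$, the left-hand side is at least $K\tau_K/\sqrt3$ by Lemma 6.

**Wide matrices.** With the same $V_k$, let $B=(\sum_kV_kV_k^\top)^{1/2}$, $\ell_k=\langle V_k,B^+V_k\rangle$, and $t=\tau_K/2$. Since $\sum_k\ell_k=K\tau_K$, we have

$$\sum_k\lfloor\ell_k^2/t^2\rfloor\ge4K-K\ge K+1.$$

Choose integers $0\le r_k\le\ell_k^2/t^2$ with sum $K+1$, and let $k(1),\dots,k(K+1)$ list each index $k$ exactly $r_k$ times. Because $n\ge m(K+1)$, there are block-diagonal orthogonal matrices $O_i'$ such that the matrices $U_i=V_{k(i)}O_i'$ are supported on disjoint sets of columns. Invariance gives $\|U_i\|_*\le1$.

For any signs, $X=\sum_i\varepsilon_iB^+U_i/\sqrt{r_{k(i)}}$ satisfies

$$XX^\top\preceq B^+B^2B^+\preceq I,\qquad\varepsilon_i\langle U_i,X\rangle=\ell_{k(i)}/\sqrt{r_{k(i)}}\ge t.\qquad∎$$

### C.5 Proof of Theorem 3

In case (i), Lemmas 7 and 8 give $\mathcal E_K^{\det}\ge(R\tau_K)^{1+\nu}/(128K^\nu)$. Combine this with Theorems 1 and 2.

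In case (ii), Lemma 7 and $a\le2$ give $R\gamma_j\le(96\Gamma)^{1/(1+\nu)}j^{\kappa-1/2}$ for $j\le K$. By Lemma 8,

$$R\tau_K\le C\,\Gamma^{1/(1+\nu)}K^{-1/2}\sum_{j\le K}j^{\kappa-1}.$$

The sum is at most $K^\kappa/\kappa$ for $0<\kappa\le1$, and at most $1+\ln K$ for $\kappa=0$. Since $(\kappa-\frac12)(1+\nu)=\nu-a$, Theorems 1 and 2 complete the proof. ∎

## D Proof of Theorem 4

### D.1 The Instance

For an integer $J\to\infty$, set

$$b=J^3\lceil\ln^3J\rceil,\quad D=Jb,\quad d=D^2,\quad M=\sqrt b\,\ln J,\quad\delta=\frac1{2J},\quad K=\Big\lfloor\frac{Jd}{10\ln d}\Big\rfloor.$$

Thus $d=\tilde\Theta(J^8)$ and $K=\tilde\Theta(J^9)$. The variables are $x=(x_1,\dots,x_J)\in(\mathbb R^b)^J$ and $y\in\mathbb R^d$.

Draw $v=(v_1,\dots,v_J)$ uniformly from $\{\pm1\}^D$. Independently, draw $A\in\mathbb R^{d\times D}$ with independent $\mathcal N(0,1/J)$ entries and rows $A_i$. Let $\ell_j(x)=\langle v_j,x_j\rangle/b$ and

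$$f(x,y)=\max\Big\{3\|x\|_\infty-4,\ \ \|My-Ax\|_\infty-1,\ \ \max_{j\le J}\big(\ell_j(x)-j\delta\big)\Big\}.$$

This is a maximum of at most $3d$ affine pieces. We call the last $J$ of them *chain pieces*. Whenever a chain piece is active,

$$\|x\|_\infty\le2,\qquad\|My-Ax\|_\infty\le3.\tag{6}$$

The oracle returns the gradient of the first active piece in a fixed order, with one change. For a piece involving $A_i$, the $x$-part of the gradient is multiplied by $J\xi$, where $\xi\sim\mathrm{Bernoulli}(1/J)$. This estimator is unbiased.

Call the instance *valid* if $\|A_i\|_2^2\le2b$ and $|\langle A_i,v\rangle|\le M$ for all $i$. Gaussian tail bounds show that this has probability $1-o(1)$. A valid instance has the following properties.

- The global minimum is $-1$, attained at $(-v,-Av/M)\in\mathcal Q$.
- All subgradients have Euclidean norm at most $2M$. Hence Assumption 1 holds in the form (3), with $L$ a multiple of the identity and $\operatorname{tr}L=4M\sqrt{D+d}$.
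- The noise is supported on $x$ and has second moment at most $2D$. Hence Assumption 2 holds in the form (3), with $\Sigma=\operatorname{diag}(2I_D,I_d/d)$ and $\operatorname{tr}\Sigma=2D+1$.

### D.2 The Lower Bound

**Step 1: chain pieces appear in order.** Let *run $j$* be the run of the method with chain pieces $j,\dots,J$ deleted, using the same random seed and the same variables $\xi$. It is independent of $v_j,\dots,v_J$. For fixed $x$ with $\|x\|_\infty\le2$, Hoeffding's inequality gives

$$\mathbb P(|\ell_i(x)|>\delta/4)\le2e^{-b\delta^2/128}.$$

By a union bound, with probability $1-o(1)$ the following holds for all $j$: every query or output of run $j$ with $\|x\|_\infty\le2$ satisfies

$$|\ell_i(x)|\le\delta/4\quad\text{for all }i\ge j.\tag{7}$$

The actual run makes the same queries as run $j$, up to and including the first query that returns a chain piece of index at least $j$. Call that query $(z_j,y_j)$. By (6) and (7), the returned piece is $j$.

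Therefore, if piece $J$ is ever returned, the points $z_1,\dots,z_J$ all exist and occur in this order. Comparing pieces $j$ and $j+1$ at $z_{j+1}$ gives $\ell_j(z_{j+1})\le-3\delta/4$.

**Step 2: these points are far from linearly dependent.** Let $\Pi_j$ be the orthogonal projection onto the span of the $j$-th blocks of $z_1,\dots,z_j$. The points $z_1,\dots,z_{j-1}$ are determined by run $j$, and $z_j$ is one of its $K$ queries. So this span belongs to a list of $K$ subspaces that is independent of $v_j$.

For a fixed unit vector $e$, we have $\mathbb P(|\langle e,v_j\rangle|>\ln J)\le2e^{-(\ln J)^2/2}$. Apply this to an orthonormal basis of each listed subspace. With probability $1-o(1)$, we obtain $\|\Pi_jv_j\|_2\le\sqrt J\ln J$ for all $j$.

The $j$-th block $u$ of $z_{j+1}$ has $\|u\|_2\le2\sqrt b$, so

$$\tfrac34\delta b\le|\langle v_j,u\rangle|\le2\sqrt b\,\|\Pi_jv_j\|_2+\sqrt b\,\|u-\Pi_ju\|_2.$$

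For large $J$, this implies

$$\operatorname{dist}\big(z_{j+1},\operatorname{span}(z_1,\dots,z_j)\big)\ge\sqrt J\ln J\qquad(1\le j<J).\tag{8}$$

**Step 3: a counting argument.** By Markov's inequality, with probability $1-o(1)$ at most $d/2$ queries have $\xi=1$. Fix such a sequence of $\xi$'s, the vector $v$, and the method's seed. The matrix $A$ remains an unconditioned Gaussian matrix.

Fix a list of $K$ piece indices that contains every chain piece. There are at most $(3d)^K$ such lists. Let $\mathcal I$ be the set of rows that occur in the list at a time with $\xi=1$, so $|\mathcal I|\le d/2$. Feed the method the answers prescribed by the list. Its queries, including the points $(z_j,y_j)$ at the first occurrences of the chain pieces, then depend on $A$ only through the rows in $\mathcal I$.

Condition on those rows and suppose (8) holds. Take $i\notin\mathcal I$. Given $\langle A_i,z_1\rangle,\dots,\langle A_i,z_j\rangle$, the variable $\langle A_i,z_{j+1}\rangle$ is Gaussian with standard deviation at least $\ln J$. It falls in the interval of length 6 required by (6) with probability at most $1/2$.

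The rows are independent. Hence the probability that this list is the actual one and (8) holds is at most $2^{-(J-1)d/2}$. Summing over lists gives

$$(3d)^K\,2^{-(J-1)d/2}=o(1).$$

**Step 4: conclusion.** With probability $1-o(1)$, the instance is valid, (7) holds, and piece $J$ is never returned. The output is then the output of run $J$. If its $x$-part has $\|x\|_\infty>2$, then $f>2$. Otherwise (7) gives $f\ge-\frac12-\frac\delta4$. In both cases the error exceeds $1/4$. Some valid instance therefore has expected error at least $1/8$.

### D.3 The Two Separate Errors

Theorem 1 and Lemma 5 give

$$\mathcal E_K^{\rm lin}=\mathcal O(D/\sqrt K)=\tilde{\mathcal O}(J^{-1/2}),\qquad\mathcal E_k^{\det}=\mathcal O\big(M\sqrt{d/k}\big).\tag{9}$$

For large $k$, we use the center-of-gravity method with an accuracy certificate (Nemirovski et al., 2010). By Lemma 2, any two subgradients differ by at most $8M$ in each coordinate. After one query, every coordinate whose partial derivative exceeds $8M$ in magnitude has a derivative of known constant sign, so we fix it at its optimal endpoint. On the remaining cube $\mathcal Q'$, of dimension at most $2d$, all partial derivatives are at most $16M$ in magnitude.

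Make $k$ centroid queries $c_t$ with gradients $g_t$, stopping if a gradient vanishes. Each cut retains at most a fraction $1-1/e$ of the volume (Grünbaum, 1960). Put $\eta=e^{-k/(6d)}$. Comparing volumes shows that, for every $z\in\mathcal Q'$, some point of $(1-\eta)z+\eta\mathcal Q'$ has been cut off. Hence

$$\min_t\langle g_t,c_t-z\rangle\le CMd\eta\quad\text{for all }z\in\mathcal Q'.$$

By the minimax theorem, there are convex weights $\lambda_t$, determined by the answers, with $\max_z\sum_t\lambda_t\langle g_t,c_t-z\rangle\le CMd\eta$. Returning $\sum_t\lambda_tc_t$ proves

$$\mathcal E_{k+1}^{\det}\le CMd\,e^{-k/(6d)}.$$

For $k\ge d\ln^2d$, this is smaller than any inverse power of $J$. Together with (9), it gives $\mathcal E_K^{\det}+\mathcal E_K^{\rm lin}=\tilde{\mathcal O}(K^{-1/18})$. Finally, for fixed $a>3/2$, using (9) for $k\le d\ln^2d+1$ gives

$$\max_{1\le k\le K}(k/K)^a\mathcal E_k^{\det}=\tilde{\mathcal O}\big(M(d/K)^a\big)=\tilde{\mathcal O}(J^{3/2-a})\to0.\qquad∎$$
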